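# The Price of Integral Costs in Inverse Network Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *integral inverse polyhedral optimization*, one is given a face of a polytope and seeks a positive integral cost vector of least $\ell_\infty$ norm whose optimal set is exactly that face. For totally unimodular constraints, Ahmadian, Bhaskar, Sanità and Swamy gave an additive 1-approximation for minimization and a 2-approximation for maximization, when the prescribed solutions are described implicitly by their support. We ask what integrality costs when the solutions are listed explicitly.

For polytopes in $n$ variables defined by a network matrix and an integral right-hand side, we show that the worst-case integrality gap of the natural relaxation is $n^{1/4+o(1)}$. The upper bound comes from a randomized polynomial-time rounding algorithm. The lower bound holds for a single prescribed vertex of a packing polytope, where we also rule out every constant-factor approximation unless $P=NP$. For flows with bounds on individual arcs, we show that the best asymptotic approximation ratio is exactly 2 unless $P=NP$. The same reduction shows that the factor 2 of Ahmadian et al. is optimal.

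**Keywords and phrases** Inverse optimization, Network matrices, Integrality gap, Feedback arc sets, Approximation algorithms

## 1 Introduction

Suppose that a scheduler assigns jobs to time slots so as to maximize total reward, subject to a quota for each job type and nested limits on groups of slots. An operator has a particular assignment in mind, but can influence the scheduler only through a table of positive integer rewards. How large must the entries be to leave the scheduler no other optimal choice?

This is an *integral inverse polyhedral optimization* problem in the sense of Ahmadian et al. [1]. They consider two ways to prescribe solutions. The *explicit model* lists them. The *implicit model* names a set of variables, and prescribes all maximal (or minimal) extreme points supported on it. For totally unimodular (TU) constraints, they round an optimal fractional cost vector to obtain an additive 1-approximation for minimization and a multiplicative 2-approximation for maximization. These guarantees are stated for the implicit model [1, Table 1 and Theorem 8].

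Our operator prescribes one assignment, which its support need not determine. Does total unimodularity still make integral costs cheap? We show that it does not, and we determine the loss for network matrices up to a subpolynomial factor.

**Our contributions and results.** A *network polytope* is a polytope $\{x:Ax\le b\}\subseteq\mathbb R^n_+$ with $A$ a network matrix and $b$ integral. Examples include flow polytopes, bipartite $b$-matching polytopes, and packing polytopes defined by two laminar families. Let $\mathrm{OPT}$ be the optimum of the inverse problem, and let $\mathrm{LP}$ be the optimum of its natural relaxation, defined in Section 2.

Our algorithms assume that the prescribed points form a face, which is automatic for a single extreme point. Results in the explicit model hold for both minimization and maximization.

**Table 1** Summary of results. Hardness statements assume $P\ne NP$.

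| Problem | Result |
|---|---|
| Network polytopes, explicit model | integrality gap $n^{1/4+o(1)}$, with randomized rounding; no constant-factor approximation |
| Min-cost flow, explicit model | norm at most $2\,\mathrm{OPT}+1$; the factor 2 is optimal |
| TU maximization, implicit model | the 2-approximation of [1] is optimal |

▶ **Theorem 1.** *Consider the explicit model.*

**(a)** *For a network polytope in $n\ge2$ variables, any feasible solution $c^*$ of the relaxation can be rounded in expected polynomial time to an integral solution $c\le n^{1/4}\,2^{O(\log^{2/3}n)}\cdot c^*$.*

**(b)** *For every integer $g\ge2$, there is a packing network polytope in $n=4g^4$ variables, with a single prescribed vertex, for which $\mathrm{LP}\le2$ and $\mathrm{OPT}\ge g$.*

▶ **Theorem 2.** *In the explicit model, it is NP-hard to approximate $\mathrm{OPT}$ within any constant factor, even for a single prescribed vertex of a packing network polytope.*

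▶ **Theorem 3.**

**(a)** *For a feasible instance with a prescribed face of a polytope $\{x:Ax=b,\ \ell\le x\le u\}$, where $A$ is TU and the data are integral, a solution of norm at most $2\,\mathrm{OPT}+1$ can be found in polynomial time.*

**(b)** *For all constants $\epsilon>0$ and $C$, it is NP-hard to find a solution of norm at most $(2-\epsilon)\mathrm{OPT}+C$, even when a single flow in an acyclic digraph is prescribed. This holds for uncapacitated max-cost flow in both models, and for min-cost flow with all capacities 2 in the explicit model.*

All three theorems come from an ordering problem. At a degenerate vertex, uniqueness requires the positive dual multipliers to form a feedback arc set of a certain digraph. Keeping the costs small requires this set to meet each of many given paths in few arcs. Our main technical result, Theorem 5, rounds a fractional feedback arc set so that each of polynomially many paths of fractional length below 1 receives $n^{1/4+o(1)}$ arcs. Known rounding methods give a polylogarithmic bound on average over the paths. The difficulty is to control all paths at once.

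**Related work.** Ahuja and Orlin [2] treat inverse linear optimization with fractional costs and without uniqueness. Frank and Murota [10] and Ley and Merkert [12] study integral cost changes that make a given solution optimal. The combination of positivity, integrality and uniqueness comes from shortest-path routing [4, 6].

The closest work is [1]. Besides the TU results above, it states guarantees for $\{0,1\}$ matrices in both models. These grow with the row and column sparsity, and can be of order $\sqrt n$ or more. For shortest paths between many pairs, exponentially large weights may be necessary [5, 13, 18]. Those instances couple several optimization problems, whereas ours consist of one network LP.

Güler and Hamacher [11] used feedback arc sets to prove hardness of a different inverse flow problem, in which capacities are modified. Charikar, Gupta and Schwartz [8] found polynomial integrality gaps for cuts that minimize the maximum load at a node. Feedback set problems are themselves hard to approximate within any constant [14, 17], although our reductions start instead from a theorem of Brandts, Wrochna and Živný [7]. Our algorithm uses Seymour's feedback set theorem [16], in the algorithmic form of Even et al. [9], and the classical patience-sorting procedure (see [3]).

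## 2 Problem definitions, notation, and preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

**The inverse problem.** Let $F$ be a nonempty face of an integral polytope $\mathcal P$. A vector $c\in\mathbb Z^n$ is a *solution* if $c\ge1$ and the maximizers of $c^Tx$ over $\mathcal P$ are exactly the points of $F$. The least $\ell_\infty$ norm of a solution is $\mathrm{OPT}$. Dropping integrality gives the relaxation

$$\min\ \|c\|_\infty\quad\text{s.t.}\quad c\ge1,\qquad c^Tx=\lambda\ \ \forall x\in F,\qquad c^Tx\le\lambda-1\ \ \forall x\in(\mathcal P\setminus F)\cap\mathbb Z^n. \tag{P}$$

The LP written in [1] imposes the last constraint only at extreme points. For TU systems, the separation routine given there checks the stronger form above. Our gap example applies to both.

In the explicit model, minimization and maximization are interchanged by $x\mapsto u-x$, where $u$ is an integral upper bound on $\mathcal P$. This map preserves network polytopes, $\mathrm{OPT}$ and $\mathrm{LP}$, so we work with maximization.

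**Network matrices.** Take a directed tree $T$ and pairs $(s_e,t_e)$ of its nodes, for $e\in[n]$. The associated *network matrix* has a row for each arc of $T$. Column $e$ is the signed incidence vector of the tree path from $s_e$ to $t_e$. Such matrices are TU, and they remain network matrices when rows are deleted or negated or unit rows are added. A representation by a tree can be found in polynomial time [15, Chapters 19 and 20].

Let $J$ be the set of rows that are tight on all of $F$, with zero and repeated rows removed, and let $T$ represent $A_J$. Then $|J|\le8n$. Indeed, every leaf of $T$ is one of the at most $2n$ terminals $s_e,t_e$. Hence $T$ decomposes into at most $4n$ paths whose inner nodes are nonterminals of degree 2, and the rows on each such path agree up to sign.

The *slack digraph* $G$ is obtained from $T$ by identifying $s_e$ with $t_e$ for every $e$, keeping loops and parallel arcs. A *fractional feedback set* of a digraph is a vector $y\ge0$ on its arcs with $y(C)\ge1$ for every directed cycle $C$.

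▶ **Lemma 4.** *For a network polytope, a vector $c\ge1$ is feasible for* (P) *iff $c=A_J^Ty$ for a fractional feedback set $y$ of $G$. If $c$ is integral, then $y$ can be chosen integral.*

*Proof.* The vector $A_Jz$ is the flow on $T$ that sends $z_e$ units from $s_e$ to $t_e$ for each $e$. A flow on a tree is determined by its node excesses. The excess vectors obtained in this way are exactly those that sum to zero on each class of identified nodes. So the column space of $A_J$ is the space of circulations of $G$.

It follows that for $x\in\mathcal P$, the slack $\sigma(x)=b_J-A_Jx$ is a nonnegative circulation. It vanishes iff $x\in F$. If $c=A_J^Ty$, then
$$c^Tx=y^Tb_J-y^T\sigma(x).$$
A nonzero nonnegative integral circulation is a sum of directed cycles, which proves sufficiency.

Conversely, let $c$ be feasible, and let $\hat x$ lie in the relative interior of $F$. LP duality gives $y\ge0$ with $c=A_J^Ty$. By total unimodularity, $y$ can be chosen integral if $c$ is.

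Fix a directed cycle $C$. For small $\epsilon>0$, some point of $\mathcal P$ near $\hat x$ has slack $\epsilon\chi^C$. Writing it as a convex combination of vertices, we find a vertex with slack $k\chi^C$ for an integer $k\ge1$. By convexity, $\{x\in\mathcal P:\sigma(x)=\chi^C\}$ is nonempty, and by total unimodularity it contains an integral point. The constraint of (P) at this point gives $y(C)\ge1$. ◀

In particular, (P) can be solved in polynomial time, with shortest-cycle computations as the separation oracle.

**Words and descents.** A *word* is a finite sequence of letters, and a *step* is a pair $(u,v)$ of consecutive letters. Under a linear ordering $\prec$ of the letters, the step is a *descent* if $u\succeq v$. For a family $\mathcal W$ of words, define
$$\operatorname{desc}(\mathcal W)=\min_{\prec}\ \max_{W\in\mathcal W}\ (\text{number of descents of }W).$$
The *step digraph* of $\mathcal W$ has a node for each letter and an arc for each step.

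We often use *greedy splitting*. If the steps of a word have nonnegative weights of total $w$, then deleting at most $w/\delta$ steps leaves pieces of weight less than $\delta$.

## 3 Rounding costs over network polytopes

The following theorem is the core of the algorithm.

▶ **Theorem 5.** *Let $G$ be a digraph with at most $m$ nodes, where $m\ge 2$, and let $y$ be a fractional feedback set. Let $\mathcal W$ be a family of at most $m^2$ directed paths, each of $y$-length less than 1. In expected polynomial time, one can order the nodes so that every path in $\mathcal W$ has at most $m^{1/4}2^{O(\log^{2/3}m)}$ descents.*

### 3.1 From orderings to costs

*Proof of Theorem 1(a).* Write $c^*=A_J^Ty^*$ as in Lemma 4. Choose potentials $p^*$ on $T$ with $y^*_{uv}=p^*(v)-p^*(u)$, so that $c^*_e=p^*(t_e)-p^*(s_e)$.

Directed paths of $T$ of length less than 1 remain simple in $G$. Apply Theorem 5 to all of them, with $m=8n+1$, and let $\Lambda$ be the resulting bound. The set $R$ of arcs that are descents meets every directed cycle of $G$. By greedy splitting, every directed path $\Pi$ of $T$ satisfies
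$$|R\cap\Pi|\le(\Lambda+1)\,(y^*(\Pi)+1).$$

Put $\gamma=\Lambda+2$, and define
$$p(v)=\max\{\gamma p^*(u)+|R\cap\Pi|:\ \Pi\text{ a directed path of }T\text{ from some }u\text{ to }v\},$$
where trivial paths are allowed. Then $\gamma p^*\le p\le\gamma p^*+\gamma-1$. Also, $p(v)\ge p(u)+\chi^R_{uv}$ for every arc $(u,v)$ of $T$.

Hence $y_{uv}=\lfloor p(v)\rfloor-\lfloor p(u)\rfloor$ is integral and satisfies $y\ge\chi^R$. The vector $c=A_J^Ty$ has $|c_e-\gamma c_e^*|<\gamma$ for all $e$. Since $c^*\ge1$, we get $1\le c\le2\gamma c^*$, and $c$ is a solution by Lemma 4. ◀

The rest of this section proves Theorem 5. We first confine the choice of descents to thin *barriers*, whose union is much smaller than the graph. We order this union recursively, and then use its ordering to cut through each barrier.

### 3.2 Barriers

Set
$$d=\lceil\log^{1/3}m\rceil,\qquad K=2^{d^2},\qquad \alpha=2\lceil m^{1/4}\rceil.$$
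Thus $K^d\ge m$ and $\log m=2^{O(d)}$.

Let $\operatorname{dist}$ denote distance in $G$ under $y$. We view each path as a word, and give a step $(u,v)$ the length $\operatorname{dist}(u,v)$. For a node set $Z$, let $W|Z$ be the subsequence of $W$ formed by its nodes in $Z$. It has distinct letters and total length less than 1.

We use the following consequence of [9, 16]. There is an absolute constant $C_0\ge1$ such that, if every directed cycle of a digraph on $N\le m$ nodes has at least $g$ nodes, then a set of at most $C_0N\log^2m/g$ nodes meeting all directed cycles can be found in polynomial time. Put $\rho=\lceil2C_0K\log^2m\rceil$.

▶ **Lemma 6.** *For every nonempty node set $Q$, one can compute $\tau_Q:V(G)\to[0,1]$ such that:*

**(i)** *$\tau_Q(v)-\tau_Q(u)\le\rho\operatorname{dist}(u,v)$ for all $u,v$;*

**(ii)** *every half-open interval of length $1/(2K)$ contains the values of at most $\lceil|Q|/K\rceil$ nodes of $Q$.*

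*Proof.* Form a digraph on $Q$ with an arc $(u,v)$ whenever $u\ne v$ and $\operatorname{dist}(u,v)<1/\rho$. Its cycles have more than $\rho$ nodes, so we can make it acyclic by deleting at most $|Q|/(2K)$ nodes. Number the remaining nodes $a_0,a_1,\dots$ so that arcs go from larger to smaller indices. Let
$$\tau_Q(v)=\min\Big\{1,\ \min_i\big(i/|Q|+\rho\operatorname{dist}(a_i,v)\big)\Big\}.$$
The triangle inequality gives (i). For $i<j$ we have $\rho\operatorname{dist}(a_i,a_j)\ge1$, so $\tau_Q(a_j)=j/|Q|$. With $x=|Q|/(2K)$, the count in (ii) is therefore at most $\lceil x\rceil+\lfloor x\rfloor\le\lceil2x\rceil$. ◀

Along any $W|Z$, the increases of $\tau_Q$ sum to at most $\rho$. Its total variation is therefore at most $2\rho+1\le3\rho$.

**The hierarchy.** Given a nonempty node set $Z$, we build a tree of subsets of depth $d$ with root $Z$. Let $H=2^dK$ and $\beta=1/(4KH)$. A set $Q$ at depth less than $d$ is treated as follows.

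Divide $[0,1)$ into $4K$ equal half-open *windows*, and each window into $H$ half-open intervals of length $\beta$. In window $i$, choose the interval $[\theta_i,\theta_i+\beta)$ that contains the $\tau_Q$-values of the fewest nodes of $Q$. These nodes form the $i$th *barrier* of $Q$. With $\theta_0=0$ and $\theta_{4K+1}=1$, the children of $Q$ are the nonempty sets among
$$Q_i=\{v\in Q:\theta_i\le\tau_Q(v)<\theta_{i+1}+\beta\},\qquad i=0,\dots,4K.$$

Lemma 6(ii) gives $|Q_i|\le\lceil|Q|/K\rceil$, so the sets at depth $d$ are singletons. Counting the value 1 as part of the last window, a node with value in window $i$ can belong only to $Q_{i-1}$ and $Q_i$. Thus every node lies in at most $2^j$ sets of depth $j$, and in fewer than $2^d$ barriers overall. The barriers of $Q$ contain at most $|Q|/H$ nodes in total. Hence the union $Z'$ of all barriers satisfies
$$|Z'|<2^d|Z|/H=|Z|/K. \tag{1}$$

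**Cuts.** A *cut* for the $i$th barrier of $Q$ is a set $S_i$ with
$$\{v\in Q:\tau_Q(v)<\theta_i\}\ \subseteq\ S_i\ \subseteq\ \{v\in Q:\tau_Q(v)<\theta_i+\beta\}.$$
With $S_0=\emptyset$ and $S_{4K+1}=Q$, these sets are nested, and $S_{i+1}\setminus S_i\subseteq Q_i$.

A choice of cuts for all barriers determines an ordering of every set in the hierarchy, from the leaves up. To order $Q$, list the parts $S_{i+1}\setminus S_i$ by decreasing $i$, and order each part as in $Q_i$. Let $\pi$ be the resulting ordering of $Z$. Every descent $(u,v)$ of $W|Z$ *leaves* some cut, meaning that $u\in S_i$ and $v\in Q\setminus S_i$ for some $Q$ and $i$.

The recursion needs more than a bound on descents. Call an ordering of $Z$ *$f$-good* if the following holds for every $W\in\mathcal W$ and every partition of the ordering into at most $5\alpha$ intervals: at most $f$ steps of $W|Z$ are descents or join different intervals.

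▶ **Lemma 7.** *If every $W|Z$ has at most $D$ descents under $\pi$, then $\pi$ is $3^d(D+60dK\rho\alpha+1)$-good.*

*Proof.* Associate an interval $I(Q)\subseteq Q$ of $\pi$ with each set of the hierarchy, by setting $I(Z)=Z$ and $I(Q_i)=I(Q)\cap(S_{i+1}\setminus S_i)$.

Fix a partition into at most $5\alpha$ intervals, and call $Q$ *split* if $I(Q)$ meets two of them. The intervals $I(Q)$ at one depth are disjoint, and leaves are not split. So there are at most $5\alpha d$ split sets. The intervals $I(Q)$ of the topmost unsplit sets refine the given partition.

Give each step $(u,v)$ of $W|Z$ the weight $\sum_{Q\text{ split}}|\tau_Q(u)-\tau_Q(v)|$. The total weight is at most $15\alpha d\rho$. Delete the descents, and at most $60dK\rho\alpha$ further steps, to obtain increasing pieces of weight less than $1/(4K)$.

For each split $Q$, the values of $\tau_Q$ on a piece lie in two adjacent windows, so the piece meets at most three children of $Q$. It therefore meets at most $3^d$ intervals of the refinement. Being increasing, it changes interval at most $3^d-1$ times. Adding the deleted steps proves the bound. ◀

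### 3.3 Staircases

Let $Y$ be a linearly ordered set in which every element has a *level* in $[\alpha]$. Suppose that at most $|Y|/\alpha$ elements are designated as *marks*. A *chain* is a sequence of marks that increases strictly both in the ordering and in level. A *staircase* is a nondecreasing map $h:Y\to[\alpha]$. It *hits* a mark $w$ if $h(w)$ is the level of $w$.

▶ **Lemma 8.** *One can compute at most $2|Y|/\alpha^2$ chains and a distribution on staircases such that:*

**(i)** *only marks on these chains are ever hit;*

**(ii)** *each mark is hit with probability at most $4/\alpha$;*

**(iii)** *each staircase in the support hits at most $4|Y|/\alpha^2$ marks.*

*Proof.* Repeatedly remove a chain of $\alpha/2$ marks until none remains. At most $2|Y|/\alpha^2$ chains are removed. Call the remaining marks *free*.

Place tokens on levels $1,\dots,\alpha/2$, and scan $Y$ in order. At a free mark whose level $j$ holds a token, move that token to the lowest empty level above $j$.

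We check that such a level always exists, by the patience-sorting argument. Let $k_1<\dots<k_{\alpha/2}$ be the empty levels, so that initially $k_i=\alpha/2+i$. A move replaces the least $k_i>j$ by $j$. We claim that a mark that changes $k_i$ ends a chain of $i$ free marks.

This is clear for $i=1$. For $i>1$, we have $k_{i-1}<j<k_i\le\alpha/2+i$, so $k_{i-1}$ is below its initial value. The last mark that changed it came earlier and has level $k_{i-1}<j$. The claim follows by induction. No chain has $\alpha/2$ free marks, so level $\alpha$ stays empty and every move is possible.

Each token defines a staircase, whose value at $v$ is the token's level after $v$ is scanned. No free mark is hit, and each mark is hit by at most one token. So at most $\alpha/4$ of the $\alpha/2$ tokens hit more than $4|Y|/\alpha^2$ marks. Choose uniformly among the other tokens. ◀

### 3.4 Cutting the barriers

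Put $\mu=\alpha\rho/\beta$, so that $\mu=\alpha\,2^{O(d^2)}$.

▶ **Lemma 9.** *Given an $f'$-good ordering of $Z'$, one can choose cuts in expected polynomial time so that every $W|Z$ has at most $2^{O(d)}(f'+\mu)$ descents under $\pi$.*

*Proof.* In this proof, $\prec$ is the given ordering of $Z'$. Divide it into at most $\alpha$ intervals, called *slabs*, of at most $\alpha^3$ nodes each.

*Choosing the cuts.* Consider a barrier $B$ of $Q$, defined by the interval $[\theta,\theta+\beta)$. Let $\phi=\alpha(\tau_Q-\theta)/\beta$. Then
$$B=\{v\in Q:0\le\phi(v)<\alpha\},\qquad \phi(v)-\phi(u)\le\mu\operatorname{dist}(u,v).$$
A node $v\in B$ has level $j$ if $j-1\le\phi(v)<j$.

A *cell* is the intersection $Y$ of $B$ with a slab. On each level of $Y$, group the nodes in order into *bricks* of $\alpha$ nodes, the last one possibly smaller. Mark the first node of each brick, except for the first brick on each level. There are at most $|Y|/\alpha$ marks.

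Draw a staircase $h$ for each cell by Lemma 8. For each brick of level $j$, draw a threshold uniformly from $[j-\frac23,j-\frac13]$. All choices, over all barriers, are independent. The cut $S$ consists of the nodes $v\in Q$ with $\phi(v)<0$, together with the nodes $v\in B$ for which either

- the level of $v$ is less than $h(v)$, or
- the level of $v$ equals $h(v)$, and $\phi(v)$ is at most the threshold of its brick.

*Classifying the descents.* Fix $W$. Delete from $W|Z'$ the at most $f'$ steps that are $\prec$-descents or join different slabs. Delete at most $3\mu$ more by greedy splitting, so that each remaining piece has length less than $1/(3\mu)$. Call these pieces *runs*. There are at most $f'+3\mu+1$ runs, and each is increasing and lies in one slab.

Call a step of $W|Z$ *exceptional* if it is one of the deleted steps or has length at least $1/(3\mu)$. There are at most $f'+6\mu$ exceptional steps.

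Let $(u,v)$ be any other step that leaves a cut $S$, so $\phi(v)-\phi(u)<\frac13$. From $u\in S$ and $v\in Q\setminus S$ we get $\phi(u)\le\alpha-\frac13$ and $\phi(v)>\frac13$. Hence both nodes lie in $B$. The step is thus also a step of $W|Z'$, and it belongs to a run. In particular, $u\prec v$ and both nodes lie in one cell. Now
$$\phi(u)\le h(u)-\tfrac13,\qquad \phi(v)>h(v)-\tfrac23,\qquad h(u)\le h(v).$$
Together with $\phi(v)-\phi(u)<\frac13$, these force $h(u)=h(v)=j$, with both nodes on level $j$. There are two cases.

1. The nodes lie in one brick. Then its threshold lies in $[\phi(u),\phi(v))$.
2. The nodes lie in different bricks. Then the first node $w$ of the brick of $v$ is a mark with $u\prec w\preceq v$. Since $h$ is nondecreasing, $h$ hits $w$.

*Counting case 1.* For each brick, count the steps $(u,v)$ of $W|Z$ within it for which the threshold lies in $[\phi(u),\phi(v))$. These counts are independent, and each is at most $\alpha$. A step contributes with probability at most $3\mu\operatorname{dist}(u,v)$ in each of at most $2^d$ barriers. The total mean is at most $3\mu2^d$.

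*Counting case 2.* Fix a cell $Y$. Each step of a run that joins different bricks of one level of $Y$ has an associated mark $w$, as above. Count those steps whose mark is hit. These counts are independent for different cells.

At most $4|Y|/\alpha^2\le4\alpha$ marks of $Y$ are hit. Cutting $\prec$ just before each of them gives at most $5\alpha$ intervals, and every counted step joins two different intervals. By $f'$-goodness, the count for $Y$ is at most $f'$.

To bound the mean, consider one run. Its steps have distinct marks, which appear in the order of the steps. At most two of these marks lie on any chain, since three would make $\phi$ rise by more than 1 along the run. By Lemma 8, the run contributes at most
$$2\cdot\frac{2|Y|}{\alpha^2}\cdot\frac4\alpha=\frac{16|Y|}{\alpha^3}$$
in expectation to the count for $Y$. The cells in its slab have total size at most $2^d\alpha^3$. Summing over cells and runs, the total mean is at most $2^{d+4}(f'+3\mu+1)$.

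*Concentration.* A sum $X$ of independent variables in $[0,\Delta]$ satisfies $\mathbb E\,2^{X/\Delta}\le e^{\mathbb EX/\Delta}$. Hence
$$\Pr[X>2\,\mathbb EX+t\Delta]\le2^{-t}.$$
Apply this to both sums for every $W$, with $t=2\log m+2=2^{O(d)}$. With probability at least $\frac12$, all words satisfy the claimed bound. We can count the descents directly, and repeat the random choices until they do. ◀

*Proof of Theorem 5.* Let $Z_0=V(G)$, and let $Z_{j+1}$ be the union of the barriers built for $Z_j$. By (1), we reach the empty set within $d$ rounds, and its ordering is 0-good.

Since $dK\rho\alpha\le\mu$, Lemmas 9 and 7 turn an $f'$-good ordering of $Z_{j+1}$ into a $2^{O(d)}(f'+\mu)$-good ordering of $Z_j$. The final ordering is therefore $\alpha\,2^{O(d^2)}$-good, as required. Each hierarchy has at most $2^{d+1}m$ sets and $K=m^{o(1)}$, so the expected running time is polynomial. ◀

## 4 Lower bounds for packing polytopes

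Given a family $\mathcal W$, introduce a variable $x_{W,j}\ge0$ for every position $j$ of every word $W=W_0\cdots W_L$. Impose the constraints
$$\sum_{(W,j):\,W_j=a}x_{W,j}\le n_a\quad\text{for each letter }a,\qquad\qquad \sum_{j\ge i}x_{W,j}\le L-i+1\quad\text{for each }W\text{ and }0\le i\le L,$$
where $n_a$ is the number of occurrences of $a$. Prescribe the all-ones vector. It makes all displayed constraints tight and is determined by the suffix sums, so it is a vertex. This is the scheduling problem of the introduction, with letters as job types.

▶ **Lemma 10.** *This is a network polytope, and $\operatorname{desc}(\mathcal W)\le\mathrm{OPT}\le\operatorname{desc}(\mathcal W)+1$. If the step digraph has a fractional feedback set giving each word length at most 1, then $\mathrm{LP}\le2$.*

*Proof.* Take a tree with a center $o$, an arc $a\to o$ for each letter $a$, and a directed path $o\to(W,0)\to\dots\to(W,L)$ for each word. The column of $x_{W,j}$ is the path from $W_j$ to $(W,j)$. The slack digraph is the step digraph together with $o$, the arcs $a\to o$, and the arcs $o\to W_0$.

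Extend a fractional feedback set $y$ of the step digraph by 0 on arcs entering $o$ and 1 on arcs leaving it. By Lemma 4, this gives a feasible vector for (P) of norm $1+\max_Wy(W)$. This proves the bound on $\mathrm{LP}$. Taking $y$ to be the indicator of the descents of an ordering proves the upper bound on $\mathrm{OPT}$.

Conversely, write a solution as $c=A_J^Ty$ with $y$ integral as in Lemma 4. The arcs with $y=0$ form an acyclic digraph. In a topological ordering of it, every descent has $y\ge1$. So the cost of the last position of each word is at least its number of descents. ◀

### 4.1 The integrality gap

*Proof of Theorem 1(b).* Use letters $u(b,z,t)$ and $v(b,z,t)$, for $b\in[g^2]$, $z\in\mathbb Z_g$ and $t\in[g]$. We call $b$ the *block* of the letter. There are two kinds of words.

- For each $z$, a *long word* concatenates, for $b=1,\dots,g^2$, the sequences
$$v(b,z,1),\dots,v(b,z,g),\ u(b,z,1),\dots,u(b,z,g).$$
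- For each $(b,z)$, a *zigzag word* is
$$u(b,z,1),\ v(b,z+1,1),\ u(b,z,2),\ v(b,z+1,2),\ \dots,\ u(b,z,g),\ v(b,z+1,g).$$

Each of the $2g^4$ letters occurs twice, so $n=4g^4$.

Give length $1/g$ to the steps $u(b,z,t)\to v(b,z+1,t)$, and length 0 to all other steps. Every word has length at most 1.

No step decreases $b$, so each directed cycle stays in one block. Within a block, a step either moves forward among the letters of one zigzag word, or goes from the last letter of zigzag word $z$ to the first letter of zigzag word $z+1$. A cycle must therefore pass through all $g$ zigzag words, moving from a $u$-letter to a $v$-letter in each. Its length is at least 1, and Lemma 10 gives $\mathrm{LP}\le2$.

Now take an ordering in which every long word has fewer than $g$ descents. The long words then have fewer than $g^2$ descents in total, so in some block $b$ all of them are increasing. Choose $z$ so that $u(b,z,1)$ is greatest. For every $t$,
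$$u(b,z,t)\ \succeq\ u(b,z,1)\ \succeq\ u(b,z+1,1)\ \succ\ v(b,z+1,t).$$
So zigzag word $(b,z)$ has at least $g$ descents. Hence $\mathrm{OPT}\ge\operatorname{desc}(\mathcal W)\ge g$. ◀

### 4.2 Hardness of approximation

We use the following case of [7, Theorem 1.2], with clause width $r$, set size $r$, and $r-1$ promised literals per clause.

Fix $r\ge3$ and let $q=r+1$. Variables take values in $\mathbb Z_q$, and a *clause* is a list of $r$ pairs $(X_i,a_i)$ of a variable and a value. It is NP-hard to distinguish between these two cases:

- **Yes:** some assignment satisfies at most one of the equations $X_i=a_i$ in each clause.
- **No:** every assignment satisfies all $r$ equations of some clause.

▶ **Lemma 11.** *Fix integers $r\ge3$ and $M\ge1$. For families of words with exactly $rM+r-1$ steps each, it is NP-hard to distinguish $\operatorname{desc}(\mathcal W)\le M+r-1$ from $\operatorname{desc}(\mathcal W)\ge rM$.*

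*Proof.* Each variable $X$ gets its own copy of $\mathbb Z_q^{qM+1}$ as letters. A pair $(s,s')$ of strings has *color* $a$ if, at the first coordinate where they differ, $s$ has $a$ and $s'$ has $a+1$. An *$(X,a)$-word* is a word on the letters of $X$ with $M$ steps, all of color $a$.

For each clause, include in $\mathcal W$ every concatenation of an $(X_1,a_1)$-word, an $(X_2,a_2)$-word, and so on up to $(X_r,a_r)$. This is a constant number of words per clause.

In the Yes case, let $a$ be the value assigned to $X$. Order the letters of $X$ lexicographically, using $a+1\prec a+2\prec\dots\prec a$. Steps of every color other than $a$ then ascend. Concatenate these orderings over all variables. In each word, descents occur only in at most one of its $r$ parts and at the $r-1$ joints.

For the No case, fix any ordering. We first show that every variable $X$ has a value $a$ for which some $(X,a)$-word consists entirely of descents. This is a standard Ramsey-type argument for lexicographic powers.

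Start with the empty prefix $p_0$. For $i=1,\dots,qM+1$, let $s^i$ be the greatest letter of $X$ with prefix $p_{i-1}$, and let $b_i$ be its $i$th coordinate. Obtain $p_i$ by appending $b_i+1$ to $p_{i-1}$. For $i<j$, the string $s^j$ has prefix $p_i$, so $(s^i,s^j)$ is a descent of color $b_i$. Some value $a$ occurs at least $M+1$ times among the $b_i$, and $M+1$ of the corresponding strings form the required word.

Assign such a value to every variable. Some clause has all its equations satisfied, and one of its words then has at least $rM$ descents. ◀

*Proof of Theorem 2.* Take $M=r$. By Lemmas 10 and 11, it is NP-hard to distinguish $\mathrm{OPT}\le2r$ from $\mathrm{OPT}\ge r^2$, and $r$ is an arbitrarily large constant. ◀

## 5 Inverse flow problems

When every inequality is a bound on one variable, each dual multiplier can be made positive by changing a single cost. This limits the loss to a factor of about 2.

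*Proof of Theorem 3(a).* Give cost 1 to variables with $\ell_e=u_e$ and eliminate them. Let $E_\ell$ and $E_u$ be the sets of variables that are at their lower and upper bounds, respectively, throughout $F$. Let $E_0$ contain the rest. By LP duality, the system
$$p=A^Tw,\qquad p_e\ge1\ \ (e\in E_0\cup E_\ell),\qquad p_e\le B\ \ (e\in E_0\cup E_u)$$
is feasible for $B=\mathrm{OPT}$. Compute the least positive integer $B$ for which it is feasible. By total unimodularity, we can find an integral solution.

Set $c_e=2p_e$ on $E_0$, $c_e=1$ on $E_\ell$, and $c_e=2B+1$ on $E_u$. Then $c-2p$ is zero on $E_0$, negative on $E_\ell$, and positive on $E_u$. Since $p^Tx$ is constant on the polytope, the maximizers of $c^Tx$ are exactly the points of $F$. ◀

*Proof of Theorem 3(b).* Take a family from Lemma 11, and add a new letter $*$ at both ends of every word. Call the result $\mathcal W$. Each word now has $L=rM+r+1$ steps. In the Yes case, placing $*$ first gives $\operatorname{desc}(\mathcal W)\le M+r$. In the No case, $\operatorname{desc}(\mathcal W)\ge rM$.

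Build an uncapacitated acyclic network with a node for each letter and for each position $(W,j)$. It has *letter arcs* $W_j\to(W,j)$ and *step arcs* $(W,j-1)\to(W,j)$. Each position demands one unit, and each letter supplies its number of occurrences. Prescribe the flow $\hat x$ that is 1 on letter arcs and 0 on step arcs.

This is the only flow supported on the letter arcs, and it is maximal because the network is acyclic. So the instance belongs to both models. Contracting the letter arcs gives the step digraph, with zero net demand at every node. We claim that, for maximization,
$$\mathrm{OPT}=1+L+\operatorname{desc}(\mathcal W). \tag{2}$$

Given an ordering, put potential $p=0$ on letters, and let $p(W,j)$ be $1+j$ plus the number of descents among the first $j$ steps of $W$. Give the letter arc into $(W,j)$ cost $p(W,j)$, and give every step arc cost 1. The cost of any flow is then a constant minus its total flow on descents. A flow other than $\hat x$ induces a nonzero circulation in the step digraph, and so uses a descent. This proves "$\le$" in (2).

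Conversely, let $c$ be a solution. Duality gives integral potentials with $p(v)-p(u)\ge c_{uv}$ on all arcs, with equality on letter arcs. The tight step arcs contain no cycle of the step digraph. Otherwise, sending a little flow around that cycle and adjusting the letter arcs would give a second optimal flow.

Order the letters so that all tight steps ascend. Then $p$ increases by at least 1 on every step, and by at least 2 on every descent. Some word $W$ has at least $\operatorname{desc}(\mathcal W)$ descents, and
$$c_{*,(W,L)}-c_{*,(W,0)}=p(W,L)-p(W,0)\ge L+\operatorname{desc}(\mathcal W).$$
Since $c\ge1$, this proves (2).

It is therefore NP-hard to distinguish $\mathrm{OPT}\le(r+1)M+2r+2$ from $\mathrm{OPT}\ge2rM$. Choosing $r$ and then $M$ large enough gives the result for maximization.

For minimization, first impose capacity 2 on every arc. These constraints are slack at $\hat x$, so the set of solutions $c$ is unchanged. The substitution $x\mapsto2-x$ now gives an equivalent min-cost flow instance on the same digraph, with new demands and prescribed flow $2-\hat x$. ◀

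## 6 Extensions and variants

**Other norms.** The bound in Theorem 1(a) holds in every coordinate. For fixed $p\ge1$, we can minimize $\|c\|_p$ over the constraints of (P) within a factor 2 by convex programming, and then round. This gives a randomized $n^{1/4+o(1)}$-approximation for the $\ell_p$ version over network polytopes.

**Remaining questions.** Our lower bounds apply to TU systems, since network matrices are TU. Our rounding algorithm uses the tree representation, and we do not know whether the exponent $1/4$ is also an upper bound for all TU systems. Also, Theorem 1(b) limits only algorithms that are analyzed against (P). For network polytopes, the best polynomial-time approximation ratio remains open between the superconstant bound of Theorem 2 and $n^{1/4+o(1)}$.
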